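\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Nearly Quadratic Data Requirements for the\\ Ray-Based Identification of Coulomb Diamonds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known guarantees for identifying a convex polytope from rays require a number of rays exponential in the dimension. We show that this cost can be avoided for the polytopes that motivated the ray-based framework, the Coulomb diamonds of an array of $N$ quantum dots. These are affine images of lattice Voronoi cells, and they can have $2(2^N-1)$ faces, some arbitrarily small. We prove that $O(N^2\log(N\kappa))$ adaptively chosen rays from one interior point determine the diamond and its entire tiling exactly, where $\kappa$ is a conditioning bound. At least $N^2$ rays are necessary. When each measurement returns one bit and is unreliable very near the boundary, the optimal number of measurements for accuracy $\eps\le(N\kappa)^{-3}$ is $\Theta(N^2\log(1/\eps))$. A variant that uses more measurements runs in polynomial time. In contrast, a set of rays fixed in advance may need exponential size.
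\end{abstract}

\section*{Introduction}

When measurements are expensive, a high-dimensional shape has to be recognized from a tiny part of it. The \emph{ray-based classification} (RBC) framework \cite{Z20,Z21} does this by recording the distance from an interior observation point to the boundary in several directions. Weber, Kalantre, McJunkin, Taylor and Zwolak \cite{W} asked how few rays identify a convex polytope in $\R^N$. They gave a set of rays that strikes every face at least $N$ times. Its size is exponential in $N$, and it diverges as the smallest face shrinks.

The question comes from the calibration of quantum dot arrays. There, $N$ is the number of gate voltages, and the polytope is a \emph{Coulomb diamond}, the set of voltages at which one charge configuration is stable. Both features of the bound matter in this application. A diamond can have exponentially many faces, and the faces that describe charge moving between weakly coupled dots are very small. No method that visits every face can scale. What one wants to know is whether the data needed to map a device must grow exponentially with its size.

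We answer this question for the constant interaction model, with arbitrary couplings and with no information about which transition a ray has met. About $N^2$ rays suffice, which is the order of the number of unknown capacitances. The bound is optimal up to a logarithm for exact rays. For one-bit measurements at high accuracy it is optimal up to a constant. The reason is that a diamond tiles space, so that a few of its faces force all the others. The work lies in finding such faces cheaply and in certifying that nothing else is hidden.

\section*{Related Work}

Exact reconstruction from adaptive probes goes back to Cole and Yap \cite{CY} and to Dobkin, Edelsbrunner and Yap \cite{DEY}. For a general polytope the cost is at least the number of vertices, since any vertex might be clipped by an unseen face. This is $2^N$ even for a cube.

For quantum dots, adaptive ray algorithms were developed in \cite{K21,C21}. They test all faces and vertices of the current estimate. Krause \emph{et al.} \cite{K21} point out that computing the ground state is NP-hard, and regard learning the polytope as unlikely to be substantially easier. The work closest to ours is \cite{K22}, which exploits the constant interaction model and treats simulated arrays of 16 dots. It starts from the empty charge state and a preselected list of transitions, and it is validated numerically. Neural networks have also been trained to estimate the model from two-dimensional scans \cite{KNK}. We know of no earlier subexponential guarantee for general diamonds.

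On the side of lattices, Nguyen and Regev \cite{NR} learn a parallelepiped from random samples. Voronoi cells are used to find closest vectors in a \emph{known} lattice \cite{SFS,BD}, and our reduction procedure adapts the iterative slicer of \cite{SFS}. The extent to which a Voronoi cell determines its metric is studied in \cite{MRS,G}. Lemma~\ref{lem:transfer} is a quantitative relative of those results.

We borrow several general tools: random perturbation to obtain a gradient from values \cite{LSV}, halving and its randomized form \cite{L,M}, barycentric spanners \cite{AK}, random subset sums in finite groups \cite{ER}, and the extraction of digits by doubling, as in phase estimation \cite{Ki}. For general convex functions, a single minimization already needs nearly $N^2$ exact values \cite{Ke,ZZ}. Lemma~\ref{lem:cost} lets us solve order $N$ linear programs over a diamond at about that total cost.

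\section*{Problem Formulation}

We place the observation point $x_o$ at the origin, and write $|x|_H^2=\ip{x}{Hx}$. A \emph{face} always has dimension $N-1$.

\begin{definition}[Diamond]
Given a full-rank lattice $L\subset\R^N$, a positive definite matrix $H$ and a point $c$, put
\begin{equation}\label{eq:sigma}
\sigma_v(x)=\tfrac12|x-c-v|_H^2-\tfrac12|x-c|_H^2=\tfrac12|v|_H^2-\ip{Hv}{x-c}.
\end{equation}
The \textbf{diamond} $\Q(L,H,c)$ is the set of $x$ with $\sigma_v(x)\ge0$ for all $v\in L$. For $N\ge2$ and $\kappa\ge3$, the class $\D(N,\kappa)$ consists of the diamonds that contain the ball of radius $1/\kappa$ about $x_o$ and have $L=B\Z^N$, with all singular values of $B$ and $H$ in $[1/\kappa,\kappa]$.
\end{definition}

Every affine image of a lattice Voronoi cell with $x_o$ in its interior belongs to $\D(N,\kappa)$ for some $\kappa$. The class places no lower bound on the size of a face.

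In the constant interaction model \cite{K22}, a charge state $n$ at gate voltages $x$ has energy $\frac12|n-n_0-C_gx|^2_{C_d^{-1}}$. Here $C_d$ and $C_g$ are the dot and gate capacitance matrices, $n_0$ is an offset, and the electron charge is $1$. For invertible $C_g$, the region in which a given state has least energy is a diamond with $B=C_g^{-1}$ and $H=C_g^TC_d^{-1}C_g$. We let $n$ range over $\Z^N$. This gives the physical region whenever all neighboring states have nonnegative occupations.

Write $\Q=\{x:\ip{a}{x}\le1\text{ for all }a\}$, with one \emph{normal} $a$ for each face, and let $g(u)=\max_a\ip{a}{u}$. A \emph{ray} in direction $u$ returns the boundary point $u/g(u)$. A \emph{one-bit measurement of resolution $\delta$} at $x$ reports whether $x\in\Q$. Its answer may be arbitrary if $x$ is within $\delta$ of $\partial\Q$. A strategy knows $N$ and $\kappa$, may use randomness, and may choose each measurement using earlier results. As in \cite{W}, computation is free unless we say otherwise.

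\begin{problem}[Exact identification]\label{p:exact}
Determine an unknown $\Q\in\D(N,\kappa)$ and its lattice from as few rays as possible.
\end{problem}

\begin{problem}[Identification at finite resolution]\label{p:approx}
Given $0<\eps\le1/3$, find a diamond $\Q(\tilde L,\tilde H,\tilde c)$ within Hausdorff distance $\eps$ of $\Q$, such that $\tilde L=\Phi L$ for a matrix with $\|\Phi-I\|\le\eps$.
\end{problem}

We close this section with notation and some elementary geometry. Put $K=N\kappa$. We write $X\lesssim Y$ if $X\le K^CY$ for an absolute constant $C$, and $O^*(Y)$ for a quantity of norm $\lesssim Y$. Ordinary $O(\cdot)$ hides only absolute constants. The working accuracy and the resolution are
\[
\eta=(\eps/K)^{C_0},\qquad \delta=\eta^{70}.
\]
The absolute constant $C_0$ is chosen last, and no implied exponent depends on it. In particular, $X\lesssim\eta^{j+1}$ implies $X\le\eta^j$. We make no attempt to optimize exponents.

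The translates of $\Q$ by $L$ tile $\R^N$, and $\Q$ is symmetric about $c$. Hence $\Q$ contains the ball of radius $1/\kappa$ about $c$. Rounding coordinates in the basis $B$ shows that $\Q$ lies in a ball of known radius $R\lesssim1$ about the origin. Each face has the form $F=\Q\cap(\Q+v)$ for a unique $v\in L$, its \emph{translation}. It is symmetric about $c+v/2$, so $v\in2(\Q-c)$. Its normal satisfies
\begin{equation}\label{eq:normal}
Hv=\sigma_v(0)\,a,\qquad \sigma_v(x)=\sigma_v(0)\bigl(1-\ip ax\bigr),\qquad \ip av=2\bigl(1-\ip ac\bigr).
\end{equation}
We have $|a|\le\kappa$. Each of $|a|$, $|v|$, $\sigma_v(0)$ and $\ip av$ is both $\lesssim1$ and $\gtrsim1$. By \eqref{eq:normal},
\[
v=2(1-\ip ac)\,H^{-1}a/\ip{a}{H^{-1}a},
\]
which is a Lipschitz function of the normal with constant $\lesssim1$. Distinct lattice vectors are at least $1/\kappa$ apart, so \emph{distinct normals are $\gtrsim1$ apart}.

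\section*{Main Results}

We solve Problem~\ref{p:approx} first (Theorem~\ref{thm:approx}), and then make the answer exact (Theorem~\ref{thm:exact}). Lower bounds follow in Theorem~\ref{thm:lower}. The plan is to show that a normal costs only $O(1)$ measurements on average, that only $O(N)$ translations ever need to be measured, and that faces whose translations generate $L$ determine all the others. We describe two versions together. The \emph{frugal} version economizes on data, and the \emph{fast} version on computation.

\subsection*{\emph{The Cost of Measuring a Normal}}

Let $\gap(u)$ be the difference between the two largest values of $\ip au$ over the normals $a$. Let $h_P(w)=\max_{x\in P}\ip wx$.

\begin{lemma}[Random directions]\label{lem:random}
\
\begin{itemize}
\item[(i)] If $u$ is uniform in a translate of $[-r,r]^N$, then $\Pr[\gap(u)<\gamma]\lesssim\gamma/r$.
\item[(ii)] Let $P\subseteq\Q$ be a nonempty compact convex set and let $w$ be uniform in $[-1,1]^N$. The set $\{x\in P:\ip wx\ge h_P(w)-\omega\}$ has expected diameter $\lesssim\sqrt\omega$.
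\end{itemize}
\end{lemma}

\begin{proof}
For a convex $\Lambda$-Lipschitz function $f$, put $\Delta_if(u)=f(u+te_i)+f(u-te_i)-2f(u)\ge0$. The integral of $\Delta_if$ along a line parallel to $e_i$ is $t^2$ times the total change of slope on that line. For $u$ uniform in a cube of half-side $r$, this gives
\begin{equation}\label{eq:second}
\mathbb E\,\Delta_if(u)\le\Lambda t^2/r.
\end{equation}

For (i), let $\rho\gtrsim1$ be the least $\ell_\infty$ distance between normals, and take $t=2\gamma/\rho$. If $\gap(u)<\gamma$, choose a coordinate $i$ in which the two leading normals differ by at least $\rho$. Using one of them at $u+te_i$ and the other at $u-te_i$ gives $\Delta_ig(u)\ge t\rho-\gamma=\gamma$. By \eqref{eq:second} and Markov's inequality, the probability is at most $4N\kappa\gamma/(\rho^2r)$.

For (ii), each $x$ in the set satisfies $h_P(w\pm te_i)\ge h_P(w)-\omega\pm tx_i$. The width of the set in direction $e_i$ is therefore at most $(\Delta_ih_P(w)+2\omega)/t$. Take $t=\sqrt\omega$, apply \eqref{eq:second}, and sum over $i$.
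\end{proof}

\begin{definition}[Probe]
Let $r\in\{\eta,\eta^{20}\}$. A \textbf{probe of width $r$ toward $y\ne0$} draws $u$ uniformly from $y/|y|+[-r,r]^N$ and returns a vector $\tilde a$. It is \emph{successful} if $\gap(u)\ge r\eta^2$ and $|\tilde a-a|\le\eta^{20}$, where $a$ is the normal of the face struck in direction $u$.
\end{definition}

Since $g$ is $\kappa$-Lipschitz, a successful probe satisfies
\begin{equation}\label{eq:probe}
\ip{\tilde a}{y}=g(y)+O^*(r|y|).
\end{equation}
By Lemma~\ref{lem:random}(i), the gap condition fails with probability $\lesssim\eta^2$. When it holds, $g$ is linear on $u+\gamma[-1,1]^N$ with $\gamma=\eta^{23}$. The fast version then computes $\tilde a$ by finite differences from $N+1$ values of $g$, each found to within $O^*(\delta)$ by bisection. The frugal version uses the next lemma.

\begin{lemma}[Amortized cost of probes]\label{lem:cost}
An adaptive sequence of $T\lesssim\log(1/\eta)$ probes can be carried out with $O(T+N^2\log(1/\eta))$ one-bit measurements of resolution $\delta$, so that all are successful with probability at least $0.98$.
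\end{lemma}

\begin{proof}
For $\frac12\le|u|\le2$, the value $g(u)$ is the maximum of $\ip{HBn}{u}/\sigma_{Bn}(0)$ over nonzero integer vectors with $|n|\lesssim1$. All denominators are at least $\kappa^{-3}$. Thus $g(u)$ is Lipschitz in $(B,H,c)$ on our class, with constant $\lesssim1$. A grid in parameter space gives a finite family $\mathcal H\subset\D(N,\kappa)$ with
\[
\log|\mathcal H|=O(N^2\log(1/\eta)),
\]
some member $\theta_*$ of which has $|g_{\theta_*}(u)-g(u)|\le\delta$ for all these $u$. We keep two separate lists of candidates, both initially equal to $\mathcal H$.

\emph{Values.} For $s\lesssim1$, a measurement at $u/s$ can be wrong only if $|g(u)-s|\lesssim\delta$. Choose $\Delta\lesssim\delta$ larger than twice this bound and larger than $2\delta$. To evaluate $g(u)$, let $s$ be a median of $g_\theta(u)$ over the first list, and measure at $u/(s+\Delta)$ and $u/(s-\Delta)$. If the reports are ``inside'' and ``outside'' respectively, then $|g(u)-s|\le2\Delta$ and we return $s$. Otherwise the reports show on which side of $s$ the value $g_{\theta_*}(u)$ strictly lies. We discard at least half of the list, keeping $\theta_*$, and repeat. Hence any $T'$ evaluations cost at most $2T'+2\log_2|\mathcal H|$ measurements.

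\emph{Normals.} Suppose the direction $u$ of a probe satisfies the gap condition. Each candidate predicts a normal $p_\theta$, with coordinates $(g_\theta(u+\gamma e_i)-g_\theta(u))/\gamma$. In particular $p_{\theta_*}=a+O^*(\delta\eta^{-23})$.

In one round, draw $w$ uniformly from $[-1,1]^N$ and evaluate $g(u+\gamma w)$. Then draw a candidate $\theta$ uniformly from the second list. Discard from that list every $\theta'$ for which $\ip{p_{\theta'}}{u+\gamma w}$ differs from the evaluated value by more than $\delta\eta^{-24}$. This never discards $\theta_*$. If $\theta$ survives, return $p_\theta$. Otherwise the round is rejected and we repeat it.

If a fraction $f$ of the list survives a round, the conditional probability of rejection is $1-f\le\ln(1/f)$. The sum of $\ln(1/f)$ over all rounds is at most $\ln|\mathcal H|$. So the expected number of rejections, up to the first failure of a gap condition, is at most $\ln|\mathcal H|$. We abort if it exceeds $100\ln|\mathcal H|$, which has probability at most $0.01$.

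Finally, $\theta$ is independent of $w$, and acceptance implies $|\ip{p_\theta-a}{u+\gamma w}|\le2\delta\eta^{-24}$. If $|p_\theta-a|>\eta^{20}$, this has probability $\lesssim\delta\eta^{-67}=\eta^3$. A union bound over the $O(T+\log|\mathcal H|)$ rounds and the $T$ gap conditions finishes the proof.
\end{proof}

From now on we describe runs in which all probes are successful.

\subsection*{\emph{From Normals to Translations}}

Since $H$ is unknown, a normal does not reveal its translation. We obtain the translation from the center of the face.

\begin{lemma}[Centers]\label{lem:center}
Using $O(N\log(1/\eta))$ probes, one can find $c$ to within $O^*(\eta^2)$, with failure probability $\lesssim\eta^2$. The same holds for the center of any face found by a probe of width $\eta$.
\end{lemma}

\begin{proof}
We first show that for $|f|\lesssim1$, this many probes find $x\in\Q$ with $\ip fx\ge h_\Q(f)-O^*(r)$, where $r=\eta^{20}$. This is the center of gravity method. Start with the ball of radius $R$. Probe with width $r$ toward the centroid $y$ of the current body. If $\ip{\tilde a}{y}>1$, keep the part where $\ip{\tilde a}{\cdot}\le\ip{\tilde a}{y}$. Otherwise, or if $y=0$, record $y$ and keep the part where $\ip f\cdot\ge\ip fy$. By Gr\"unbaum's theorem \cite{Gr}, a cut through the centroid keeps at most a fraction $1-1/e$ of the volume.

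For a suitable $\rho\lesssim r$, cuts of the first kind remove nothing from $(1-\rho)\Q$, and by \eqref{eq:probe} every recorded $y$ has $(1-\rho)y\in\Q$. Let $x_*$ maximize $f$ on $\Q$. After $O(N\log(1/r))$ steps, the remaining volume is less than that of $(1-\rho)((1-r)x_*+r\Q)$. So a cut of the second kind has removed a point of this set. The best recorded point, multiplied by $1-\rho$, is the required $x$.

Now draw $w$ uniformly from $[-1,1]^N$. Let $x^\pm$ be the points found for $f=\pm w$. Both $x^+$ and $2c-x^-$ maximize $w$ on $\Q$ to within $O^*(\eta^{20})$. By Lemma~\ref{lem:random}(ii) and Markov's inequality, $(x^++x^-)/2$ is within $\eta^2$ of $c$, except with probability $\lesssim\eta^2$.

For a face $F$ with normal $a$, use instead $f=\tilde a\pm\eta^{11}w$. Let $x$ be the point found and put $s=1-\ip ax\ge0$. Comparison with the best point of $F$ gives
\[
-s+\eta^{11}\bigl(\ip{\pm w}{x}-h_F(\pm w)\bigr)\ge-O^*(\eta^{20}).
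\]
Hence $s\lesssim\eta^{11}$ and $\ip{\pm w}{x}\ge h_F(\pm w)-O^*(\eta^9)$. By the gap condition, $F$ contains a point $y_0$ with $\ip{a'}{y_0}\le1-\gamma'$ for all other normals $a'$, where $\eta^3\lesssim\gamma'\le1$. With $\lambda=s/\gamma'\lesssim\eta^8$, the point
\[
\bar x=\frac{x+\lambda y_0}{1-s+\lambda}
\]
has $\ip{a}{\bar x}=1$ and $\ip{a'}{\bar x}\le1$. Thus $\bar x\in F$, it is within $O^*(\eta^8)$ of $x$, and it maximizes $\pm w$ on $F$ to within $O^*(\eta^8)$. Since $F$ is centrally symmetric, the midpoint argument applies again, now with $P=F$ and $\omega\lesssim\eta^8$.
\end{proof}

The fast version makes the same cuts with the ellipsoid method \cite{GLS}, at the cost of another factor of $N$ in the number of probes.

\begin{lemma}[A frame]\label{lem:frame}
With $O(N^2\log(1/\eta))$ probes in total, and failure probability $\lesssim\eta^2$, one can
\begin{itemize}
\item[(i)] find $N$ faces whose translations form a matrix $V=(v_1,\dots,v_N)$ with $\|V^{-1}\|\lesssim1$, and
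\item[(ii)] supply an estimate $\tilde v=v+O^*(\eta)$ for each of them, and for every face found later by a probe of width $\eta$, however many there are.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) we follow \cite{AK}. Start with the matrix $X=I/R$. To \emph{test} column $i$, probe with width $\eta$ toward the $i$th row $\xi$ of $X^{-1}$. Replacing that column by $\tilde a$ multiplies the determinant by $\ip{\tilde a}{\xi}$, which is at least $g(\xi)/2\ge|\xi|/(2R)$.

In a first sweep, test and replace each column in turn. Here $\ip{e_i/R}{\xi}=1$, so each factor is at least $1/2$. In later sweeps, replace a column only if the factor is at least $2$, and stop after a sweep with no replacement. The determinant stays between $(2R)^{-N}$ and $(2\kappa)^N$, so there are $O(N\log K)$ sweeps. At the end, every row of $X^{-1}$ has length at most $4R$. The columns of $X$ approximate normals $a_1,\dots,a_N$, and (i) follows from \eqref{eq:normal}. Use Lemma~\ref{lem:center} to measure $c,v_1,\dots,v_N$ to within $O^*(\eta^2)$.

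For (ii), consider another face, and write $a=\sum s_ia_i$ and $v=\sum t_iv_i$. Put $\mu=1/\sigma_v(0)$ and $\mu_i=1/\sigma_{v_i}(0)$. Then $H^{-1}a=\mu v$ and $H^{-1}a_i=\mu_iv_i$, so
\begin{equation}\label{eq:ratio}
\mu t_i=\mu_is_i.
\end{equation}
We know $s$ to within $O^*(\eta^{20})$. Let $J$ be the set of indices whose estimated $|s_i|$ exceeds $\eta$. It is nonempty. We maintain a forest on $\{1,\dots,N\}$, initially without edges. For each edge $ij$, the ratio $\mu_i/\mu_j$ is known with relative error $\lesssim\eta$. The same then holds for any two indices in one tree.

Suppose $J$ lies in one tree, and choose $j\in J$. We can compute
\[
\sum_{i\in J}s_i(\mu_i/\mu_j)v_i=(\mu/\mu_j)v+O^*(\eta)
\]
to within $O^*(\eta)$. The last identity in \eqref{eq:normal} fixes the scale, so we obtain $\tilde v$ with no further probes.

Otherwise, measure $v$ by Lemma~\ref{lem:center}. This gives $t$ to within $O^*(\eta^2)$. By \eqref{eq:ratio}, it gives $\mu_i/\mu$ for $i\in J$ with relative error $\lesssim\eta$. We can therefore join two trees by an edge. This case occurs at most $N-1$ times.
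\end{proof}

\subsection*{\emph{The Identification Problem at Finite Resolution}}

The frame does not identify $\Q$. It may generate only a sublattice of $L$. Moreover, $H$ need not be determined even by $\Q$ itself, as a box shows. The next lemma deals with the second difficulty. For $z\in\Z^m$ we write $v(z)=\sum z_jv_j$ and $\sigma_z=\sigma_{v(z)}$, and similarly for data carrying a prime or a tilde.

\begin{lemma}[Transfer of inequalities]\label{lem:transfer}
Let $(H,c,v_1,\dots,v_m)$ and $(H',c',v'_1,\dots,v'_m)$ have norms $\lesssim1$, with $H$ and $H'$ symmetric. Suppose that for some numbers $1\lesssim\lambda_j\lesssim1$,
\[
|c'-c|,\quad|v'_j-v_j|,\quad|H'v'_j-\lambda_jHv_j|\ \lesssim\ \eta.
\]
Let $z[t]$ be $z$ with the coordinates having $\lambda_j\le t$ set to zero. Then for $|x|\lesssim1$,
\begin{equation}\label{eq:transfer}
\sigma'_z(x)=\int_0^\infty\sigma_{z[t]}(x)\,dt+O^*(|z|_1^2\,\eta).
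\end{equation}
If the three differences vanish, the identity is exact for all $x$ and all positive $\lambda_j$.
\end{lemma}

\begin{proof}
By \eqref{eq:sigma}, the integral equals
\[
\tfrac12\sum_{i,j}z_iz_j\min(\lambda_i,\lambda_j)\ip{v_i}{Hv_j}-\sum_jz_j\lambda_j\ip{Hv_j}{x-c}.
\]
By the symmetry of $H$ and $H'$, the number $\ip{v'_i}{H'v'_j}$ is within $O^*(\eta)$ of both $\lambda_j\ip{v_i}{Hv_j}$ and $\lambda_i\ip{v_i}{Hv_j}$. Also $\ip{H'v'_j}{x-c'}=\lambda_j\ip{Hv_j}{x-c}+O^*(\eta)$. Summing gives \eqref{eq:transfer}.
\end{proof}

The hypotheses are symmetric in the two sets of data, with $\lambda_j$ replaced by $1/\lambda_j$. So once the known translations generate $L$ by short combinations, any metric that fits them defines nearly the right diamond.

We now look for such translations. We keep a \emph{list} of $m$ faces, beginning with the frame, together with the estimates $\tilde c,\tilde a_j,\tilde v_j$. Whenever the list changes, we choose a symmetric $\tilde H$ and scalars $\ell_j$ with
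\begin{equation}\label{eq:fit}
(2\kappa)^{-1}I\preceq\tilde H\preceq2\kappa I,\qquad K^{-C}\le\ell_j\le K^C,\qquad|\tilde H\tilde v_j-\ell_j\tilde a_j|\le K^C\eta.
\end{equation}
For a suitable absolute $C$, the true $H$ satisfies this convex system with room to spare. Lemma~\ref{lem:transfer} applies to the true and the estimated data.

Let $Z=\{0,\pm1\}^m$ in the frugal version and $Z=\{\pm e_1,\dots,\pm e_m\}$ in the fast version. Let $\beta=K^{-C_1}$, where $C_1$ is a large absolute constant fixed before $C_0$. To \emph{reduce} a point $y$ with $|y|\lesssim1$, repeatedly carry out the first of these steps that applies.
\begin{enumerate}
\item If $|y-\tilde c|\le1/(2\kappa)$, stop.
\item If $\tilde\sigma_z(y)<-\beta$ for some $z\in Z$, replace $y$ by $y-\tilde v(z)$.
\item Probe toward $y$ with width $\eta$. If $\ip{\tilde a}{y}\le1+1/(40N)$, or if $y=0$, stop. Otherwise append the face to the list.
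\end{enumerate}
The output is the sum of the vectors $z$ used in Step 2, padded with zeros as the list grows. Put $\Q^+=(1+1/(30N))\Q$.

\begin{lemma}[Properties of the reduction]\label{lem:reduce}
The reduction of $y_0$ stops after $\lesssim1$ steps. Its output $z$ has $|z|_1\lesssim1$, and every point within $O^*(\eta)$ of $y_0-v(z)$ lies in $\Q^+$. In the frugal version, the list has length $O(N\log N)$ after any number of reductions.
\end{lemma}

\begin{proof}
When Step 3 is reached, $\tilde\sigma_{\pm e_i}(y)\ge-1$ for all $i\le N$. By Lemma~\ref{lem:frame}(i) this gives $|y|\lesssim1$, with an exponent independent of $C_1$. If a face with translation $v$ is then appended, \eqref{eq:normal} gives
\begin{equation}\label{eq:violated}
\sigma_v(y)\le-\kappa^{-3}/(50N).
\end{equation}

Consider the frugal version. We claim that the $2^m$ subset sums of $v_1,\dots,v_m$ are distinct. Whenever this holds, the translates of $\Q-c$ by these sums have disjoint interiors and lie in $(2m+1)(\Q-c)$. Hence $2^m\le(2m+1)^N$, and $m=O(N\log N)$. The claim holds for the frame. It can first fail only when an appended $v$ equals $v(z)$ for some $z\in Z$. But Step 2 did not apply, and every truncation $z[t]$ belongs to $Z$. Lemma~\ref{lem:transfer}, with the roles exchanged, gives $\sigma_v(y)\ge-O^*(\beta+\eta)$. This contradicts \eqref{eq:violated} for large $C_1$, and proves the claim.

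Between changes of the list, each Step 2 lowers $|y-\tilde c|^2_{\tilde H}$ by more than $2\beta$. Each such run starts from a point of norm $\lesssim1$, and there are at most $m+1$ runs. So there are $\lesssim1$ steps.

In the fast version, $\tilde\sigma_{\pm e_j}(y)=\lambda_j\sigma_{\pm e_j}(y)+O^*(\eta)$. Each Step 2 therefore lowers the true quantity $|y-c|_H^2$ by $\gtrsim\beta$. By \eqref{eq:violated}, every appended face is followed by a Step 2. Again there are $\lesssim1$ steps.

In both versions $|z|_1\lesssim1$, so the final $y$ is $y_0-v(z)+O^*(\eta)$. Either stopping rule gives $g(y)\le1+1/(40N)+O^*(\eta)$, which proves the statement about $\Q^+$.
\end{proof}

\begin{theorem}[Identification at finite resolution]\label{thm:approx}
There is an absolute constant $C$ such that, for every $\Q\in\D(N,\kappa)$, Problem~\ref{p:approx} is solved with probability at least $0.95$ from one-bit measurements of resolution $(\eps/N\kappa)^C$ by each of the following:
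\begin{itemize}
\item[(i)] a strategy that makes $O\bigl(N^2\log(N\kappa/\eps)\bigr)$ measurements;
\item[(ii)] a strategy whose running time and number of measurements are polynomial in $N$, $\kappa$ and $\log(1/\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
Construct the frame, and let $\tilde V$ be the estimate of $V$. The group $\Gamma=L/V\Z^N$ has order $|\det V/\det B|\le K^{O(N)}$.

\emph{Generating the lattice.} Draw $t$ uniformly from $[0,1]^N$, reduce $\tilde Vt$, and let $w=v(z)$, where $z$ is the output. By Lemma~\ref{lem:reduce}, $Vt-w\in\Q^+$. Let $w_*$ be the lattice vector with $Vt-w_*\in\Q$. It is almost surely unique, and its class in $\Gamma$ is uniform. If $w\ne w_*$, then $Vt\in(\Q^+\setminus\Q)+L$. This event has probability at most $e^{1/30}-1<0.04$.

Repeat this to obtain $w_1,\dots,w_q$. Let $\Sigma\subseteq\Gamma$ be the set of classes of subset sums of the vectors obtained so far. If $|\Sigma|\le|\Gamma|/2$, then
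\[
\mathbb E\,|\Sigma\cap(\Sigma+w_*)|=|\Sigma|^2/|\Gamma|\le|\Sigma|/2.
\]
By Markov's inequality, the next sample enlarges $\Sigma$ by a factor of at least $5/4$ with probability at least $1/3-0.04$. So for a suitable $q=O(N\log K)$ we have $|\Sigma|>|\Gamma|/2$ with probability at least $0.99$, and then $\Sigma-\Sigma=\Gamma$. Every lattice vector of norm $\lesssim1$ then differs from a $\{0,\pm1\}$-combination of the $w_k$ by some $Vn$ with $n\in\Z^N$. Since $\|V^{-1}\|\lesssim1$, we have $|n|\lesssim1$. Consequently,
\begin{equation}\label{eq:short}
\text{every $w\in L$ with $|w|\lesssim1$ equals $v(z)$ for some $z$ with $|z|_1\lesssim1$.}
\end{equation}

\emph{Exact coordinates.} Approximate generators do not by themselves define a lattice, so we compute $V^{-1}w_k$ exactly. Suppose we have an estimate $\tilde w=w+O^*(\eta)$ of a lattice vector of norm $\lesssim1$. Round $2\tilde V^{-1}\tilde w$ to an integer vector $n$, and put $w'=2w-Vn$. Then $|V^{-1}w'|_\infty\le1$. Reduce the point
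\[
\tilde c+2\tilde w-\tilde Vn=c+w'+O^*(\eta).
\]
Throughout this reduction, $y=c+w''+O^*(\eta)$ for some $w''\in L$. Since $0\in\Q$, we have $\Q\subseteq2(\Q-c)$, and so $\Q^+-c\subseteq(1+1/(15N))(\Q-c)$. This set contains no nonzero lattice vector. The reduction therefore stops exactly when $w''=0$, and it stops at Step 1. Its output has $v(z)=w'$. Thus $\tilde v(z)$ is a fresh estimate of $w'$, whose error bound $O^*(\eta)$ does not depend on the error of $\tilde w$.

After $p$ repetitions we have integer vectors $n_1,\dots,n_p$ with
\[
\Bigl|V^{-1}w-\sum_{i=1}^p2^{-i}n_i\Bigr|_\infty\le2^{-p}.
\]
The coordinates of $V^{-1}w$ are fractions with denominator at most $|\Gamma|$. So $p=O(N\log K)$ determines them, by continued fractions. Doing this for each $w_k$ gives the rational lattice $V^{-1}L$.

\emph{The output.} Put $\Phi=\tilde VV^{-1}=I+O^*(\eta)$. The lattice $\tilde L=\tilde V(V^{-1}L)=\Phi L$ is now known, and we output $\tilde\Q=\Q(\tilde L,\tilde H,\tilde c)$. Apply Lemma~\ref{lem:transfer} with $H'=\tilde H$, $c'=\tilde c$ and $v'_j=\Phi v_j$. The diamond $\tilde\Q$ has radius $\lesssim1$, so by \eqref{eq:short} each of its translations is $v'(z)$ with $|z|_1\lesssim1$. For $x\in\Q$ the integrand in \eqref{eq:transfer} is nonnegative, so $\sigma'_z(x)\ge-O^*(\eta)$. Since $\sigma'_z(\tilde c)\gtrsim1$, the point $x$ lies in the dilation of $\tilde\Q$ about $\tilde c$ by $1+O^*(\eta)$. The same argument applies with the roles exchanged. Hence the Hausdorff distance is $O^*(\eta)$, which is at most $\eps$.

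\emph{The cost.} In the frugal version, a probe in a reduction either appends a face or ends one of the first $q$ reductions. There are $O(N\log K)$ such probes. Together with Lemma~\ref{lem:frame}, this makes $O(N^2\log(1/\eta))$ probes, and Lemma~\ref{lem:cost} gives (i).

The fast version makes $\lesssim1$ reductions, each of $\lesssim1$ steps. Its computations consist of linear algebra, continued fractions, a Hermite normal form for $V^{-1}L$, and the ellipsoid method for Lemma~\ref{lem:center} and \eqref{eq:fit}. All take polynomial time \cite{GLS}. Every estimate tolerates errors of a fixed power of $\eta$, so polynomially many bits per number suffice. This gives (ii).

In either version we abort if a stated bound is exceeded. The total failure probability is at most $0.03+O^*(\eta^2\log(1/\eta))\le0.05$.
\end{proof}

Part (ii) is consistent with the hardness of computing ground states. The device answers the hard queries, and the output is a set of parameters, not a list of faces.

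\subsection*{\emph{The Exact Identification Problem}}

No fixed accuracy reveals arbitrarily small faces. With exact rays, however, each previously unpredictable face gives a new linear equation in $O(N^2)$ unknowns.

\begin{theorem}[Exact identification]\label{thm:exact}
There is a strategy that, for every $\Q\in\D(N,\kappa)$, determines $\Q$ and $L$ exactly with probability at least $0.9$, using $O\bigl(N^2\log(N\kappa)\bigr)$ rays from $x_o$.
\end{theorem}

\begin{proof}
A ray through $x$ decides whether $x\in\Q$. Run the frugal strategy with $\eps=1/3$. We show that $O(N^2)$ more rays finish the task. Define the \emph{label} of a face with translation $v$ to be $n=\Phi v$, an element of the known lattice $\tilde L$.

\emph{The hyperplane of a face determines its label.} Call $(\Phi',H',c')$ admissible if $H'$ satisfies \eqref{eq:fit}, and $\|\Phi'-I\|$ and $|c'-\tilde c|$ obey the bounds $O^*(\eta)$ proved for $\Phi$ and $c$. The true triple is admissible. Given the hyperplane of a face $F$ of $\Q$, choose any admissible triple for which $\Q(\Phi'^{-1}\tilde L,H',c')$ has a face in that hyperplane. Write its translation as $v'=\Phi'^{-1}\Phi w$ with $w\in L$. We claim that $w$ is the translation $v$ of $F$, so that $\Phi'v'$ is the label.

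By \eqref{eq:short}, $w=v(z)$ with $|z|_1\lesssim1$. Apply \eqref{eq:transfer} with $v'_j=\Phi'^{-1}\Phi v_j$ at $x=c+v/2\in F$. The left side is zero. The integrand is nonnegative, and it equals $\sigma_w(x)$ for $t<\min\lambda_j$. Hence
\[
|w|_H^2-\ip{w}{Hv}=2\sigma_w(x)\lesssim\eta.
\]
The point $c'+v'/2$ lies in the same hyperplane, so $|v|_H^2-\ip{w}{Hv}=O^*(\eta)$. Adding gives $|v-w|_H^2\lesssim\eta$, and therefore $v=w$.

\emph{Linear equations.} For $n\in\tilde L$ we can write
\[
s_n(x):=\sigma_{\Phi^{-1}n}(x)=\tfrac12\ip{n}{Gn}-\ip{n}{Ax-b}
\]
with $G$ symmetric. This is linear in the unknown $(G,A,b)\in\R^D$, where $D=3N(N+1)/2$. Say that a subspace $W\subseteq\R^D$ \emph{settles} $n$ if the functions $s_n$ given by the elements of $W$ form a one-dimensional space. Their common zero set is then the \emph{prediction} for $n$. We maintain a subspace $W$ containing the true parameters, starting with $\R^D$. For each $n$ that it settles, we know the halfspace $\{s_n\ge0\}\supseteq\Q$, because $s_n(0)>0$.

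Suppose we have a cube of directions that all strike one face $F$. We \emph{read} $F$ as follows. Shoot independent uniform rays from the cube, obtaining $x_1,x_2,\ldots\in F$. For each $n$, let $W(n,k)$ be the subspace of $W$ on which $s_n(x_1)=\dots=s_n(x_k)=0$. Stop at the first $k\ge0$ such that some $n$ is settled by $W(n,k)$ and its prediction contains $x_{k+1}$. There are countably many predictions, and $x_{k+1}$ has a density on $F$. Almost surely, then, the prediction is the hyperplane of $F$. Compute the true label $n$ as above, and replace $W$ by the subspace on which $s_n$ vanishes on this hyperplane.

For $i<k$, the true label was not settled by $W(n,i)$, or we would have stopped sooner. Some element of $W(n,i)$ therefore gave a function $s_n$ not vanishing identically on $F$, and $x_{i+1}$ almost surely lowered the dimension. Thus a reading that lowers $\dim W$ by $d$ costs at most $d+1$ rays. It leaves $n$ settled, so $d\ge1$ if $n$ was not settled before.

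Read the $m$ listed faces $F_j$, using the cubes of directions supplied by the probes that found them.

\emph{Exact centers.} To maximize a linear function on $\Q$, maximize it on the intersection of the ball of radius $R$ with all settled halfspaces. To maximize on $F_j$, also intersect with its hyperplane. Shoot a ray toward the maximizer $y$. If $g(y)\le1$, we are done.

Otherwise choose $r\le\eta$ with $2\kappa\sqrt N\,r|y|<g(y)-1$, and draw $u$ uniformly from $y/|y|+[-r,r]^N$. The face struck in direction $u$ has $\ip ay>1$, so its label is not settled. By Lemma~\ref{lem:random}(i), all directions in $u+r\eta^3[-1,1]^N$ strike this face, except with probability $\lesssim\eta^2$. Read the face and try again. Such a round lowers $\dim W$ by some $d\ge1$ and costs at most $d+2\le3d$ rays.

For a random vector $w$, the maximizers of $\pm w$ on $\Q$ and on each $F_j$ are almost surely unique. Their midpoints are $c$ and $c+v_j/2$. We compute all of them, keeping the same $W$ throughout. Including the first $m$ readings, this takes at most $3D+O(m)=O(N^2)$ rays.

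We now know $c$, the $a_j$ and the $v_j$ exactly, and the $v_j$ generate $L$ by \eqref{eq:short}. Choose any positive definite $H'$ for which each $H'v_j$ is a positive multiple of $a_j$. The exact case of Lemma~\ref{lem:transfer}, used in both directions, gives $\Q(L,H',c)=\Q$.
\end{proof}

\subsection*{\emph{Lower Bounds}}

\begin{theorem}[Necessary data]\label{thm:lower}
Consider strategies that succeed with probability at least $2/3$ on every member of $\D(N,\kappa)$.
\begin{itemize}
\item[(i)] Problem~\ref{p:exact} requires at least $N^2$ rays.
\item[(ii)] Problem~\ref{p:approx} requires at least $\lfloor N^2/4\rfloor\log_2\frac1{6N\eps}-1$ one-bit measurements, even if none of them errs.
\item[(iii)] If $\kappa\ge2\sqrt N$ and all directions are chosen in advance, both problems require at least $\frac13\bigl(\kappa/(2\sqrt N)\bigr)^{N-1}$ rays.
\end{itemize}
\end{theorem}

\begin{proof}
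The parallelepiped $B[-\frac12,\frac12]^N$ is the diamond with $c=0$ and $H=(BB^T)^{-1}$. It belongs to $\D(N,3)$ if $B$ or $B^{-1}$ is within $1/4$ of $I$ in norm.

For (i), let the entries of $B^{-1}-I$ be independent and uniform in $[-\frac1{4N},\frac1{4N}]$. Distinct matrices give distinct diamonds. A ray returns $g(u)=2\max_i|(B^{-1}u)_i|$. Reveal also a maximizing index and its sign. Each answer then imposes one linear equation and some linear inequalities on $B^{-1}$. Fix the strategy's randomness. By induction, after $M$ rays the conditional law of $B^{-1}$ is almost surely uniform on a polytope of dimension at least $N^2-M$. If $M<N^2$, any output is correct with probability zero.

For (ii), take $B=\left(\begin{smallmatrix}I&E\\0&I\end{smallmatrix}\right)$, where $E$ has $\lfloor N^2/4\rfloor$ entries. Choose each from a grid of spacing $6\eps$ in $[-\frac1{2N},\frac1{2N}]$. Since $h_\Q(w)=\frac12|B^Tw|_1$, the entry of $E$ at position $(i,j)$ of $B$ is $h_\Q(e_i+e_j)-h_\Q(e_i-e_j)$. Two of these diamonds within distance $2\eps$ have entries within $4\sqrt2\,\eps<6\eps$, so they coincide. Each output therefore serves at most one of at least $(6N\eps)^{-\lfloor N^2/4\rfloor}$ diamonds. With its randomness fixed, a strategy making $M$ measurements has at most $2^M$ outputs. Averaging proves (ii).

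For (iii), apply one uniformly random rotation to the two boxes $[-\frac12,\frac12]^{N-1}\times[-\frac s2,\frac s2]$ with $s=\kappa/2$ and $s=\kappa$. Both lie in $\D(N,\kappa)$, with $H=I$, and their distance exceeds $2\eps$. A unit direction $u$ distinguishes them only if it strikes an end of the shorter box. Its component $u_\perp$ perpendicular to the long axis then has $|u_\perp|\le2\sqrt N/\kappa$. The density of $u_\perp$ on the unit ball of $\R^{N-1}$ increases with the radius, so this has probability at most $(2\sqrt N/\kappa)^{N-1}$. Success on both boxes requires that some ray distinguish them with probability at least $1/3$.
\end{proof}

For $\eps\le(N\kappa)^{-3}$, part (ii) matches Theorem~\ref{thm:approx}(i), and the optimal number of one-bit measurements is $\Theta(N^2\log(1/\eps))$. For $\kappa=4\sqrt N$, a fixed fingerprint needs at least $2^{N-1}/3$ rays, while $O(N^2\log N)$ adaptive rays suffice.

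\subsection*{\emph{A Classification Example: Counting the Dots}}

The planar example of \cite{W} distinguishes hexagons, strips and the open cell, which correspond to two dots, one dot and no dot. Its analogue with $N$ gates is an orthogonal cylinder $\Q_0\times\R^{N-k}$ in unknown orientation, where $\Q_0\in\D(k,\kappa)$ and $k$ is the number of dots formed. For $k=1$ we take $\Q_0$ to be an interval satisfying the same bounds, and for $k=0$ a point.

\begin{proposition}
With probability at least $0.99$, at most $k(N+1)+1$ rays determine $k$ and the orientation of the cylinder. With probability at least $0.89$, the whole cell is determined by $O\bigl(1+kN+k^2\log(N\kappa)\bigr)$ rays.
\end{proposition}

\begin{proof}
Let $U$ be the span of the normals found so far. If $U\ne\R^N$, shoot a ray in a random unit direction $y\in U^\perp$. The normals come in oppositely directed pairs. So if the ray meets no boundary, then almost surely $U$ contains every normal, and we stop.

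Otherwise $g(y)>0$. Choose $r\le\eta$ with $2\kappa\sqrt N\,r<g(y)$, and draw $u$ uniformly from $y+[-r,r]^N$. The face struck has $\ip ay>0$, so $a\notin U$. The proof of Lemma~\ref{lem:random}(i) applies unchanged to cylinders. Except with probability $\lesssim\eta^2$, any $N$ linearly independent directions in $u+r\eta^3[-1,1]^N$ strike this face and determine $a$. There are exactly $k$ such rounds. Finally, apply Theorem~\ref{thm:exact} inside $U$, or use two rays if $k=1$.
\end{proof}

Since the cell is determined exactly, the same number of rays solves the classification problem of \cite{W} for every partition of these cells into classes.

\section*{Conclusions and Outlook}

For Coulomb diamonds, the data requirement of ray-based identification is set by the number of capacitances. The number of faces and the size of the smallest face play no role. Adaptivity and the tiling structure are both needed, since the requirement can be exponential without either one.

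Several questions remain. For exact rays, a factor of $\log(N\kappa)$ separates our bounds. The optimal measurement count and the polynomial running time are achieved by different versions of the strategy, and we do not know whether one strategy can achieve both. The required resolution is polynomial, but its exponent is large, so the procedures are not yet laboratory protocols. Finally, we have assumed that every transition is detectable. It would be valuable to know whether nearly quadratic data still suffice when, as in the example of \cite{W}, transitions between dots are invisible to the sensor.

\begin{thebibliography}{99}\small
\bibitem{Z20} J. P. Zwolak \emph{et al.}, Ray-based classification framework for high-dimensional data, arXiv:2010.00500 (2020).
\bibitem{Z21} J. P. Zwolak \emph{et al.}, Ray-based framework for state identification in quantum dot devices, PRX Quantum 2, 020335 (2021).
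\bibitem{W} B. J. Weber, S. S. Kalantre, T. McJunkin, J. M. Taylor, J. P. Zwolak, Theoretical bounds on data requirements for the ray-based classification, arXiv:2103.09577 (2021).
\bibitem{CY} R. Cole, C. K. Yap, Shape from probing, J. Algorithms 8 (1987).
\bibitem{DEY} D. Dobkin, H. Edelsbrunner, C. K. Yap, Probing convex polytopes, Proc. STOC (1986).
\bibitem{K21} O. Krause, B. Brovang, T. Rasmussen, A. Chatterjee, F. Kuemmeth, Estimation of convex polytopes for automatic discovery of charge state transitions in quantum dot arrays, arXiv:2108.09133 (2021).
\bibitem{C21} A. Chatterjee \emph{et al.}, Autonomous estimation of high-dimensional Coulomb diamonds from sparse measurements, arXiv:2108.10656 (2021).
\bibitem{K22} O. Krause, A. Chatterjee, F. Kuemmeth, E. van Nieuwenburg, Learning Coulomb diamonds in large quantum dot arrays, arXiv:2205.01443 (2022).
\bibitem{KNK} B. Kreft, E. van Nieuwenburg, J. A. Krzywda, Learning quantum dot arrays from sets of charge stability diagrams, arXiv:2612.26880 (2026).
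\bibitem{NR} P. Q. Nguyen, O. Regev, Learning a parallelepiped: cryptanalysis of GGH and NTRU signatures, J. Cryptology 22 (2009).
\bibitem{SFS} N. Sommer, M. Feder, O. Shalvi, Finding the closest lattice point by iterative slicing, SIAM J. Discrete Math. 23 (2009).
\bibitem{BD} N. Bonifas, D. Dadush, Short paths on the Voronoi graph and the closest vector problem with preprocessing, arXiv:1412.6168 (2014).
\bibitem{MRS} L. Michel, S. S. Ryshkov, M. Senechal, An extension of Vorono\"{\i}'s theorem on primitive parallelotopes, European J. Combin. 16 (1995).
\bibitem{G} A. A. Gavrilyuk, A class of affinely equivalent Voronoi parallelohedra, Mat. Zametki 95, 697--707 (2014).
\bibitem{LSV} Y. T. Lee, A. Sidford, S. S. Vempala, Efficient convex optimization with membership oracles, Proc. COLT (2018).
\bibitem{L} N. Littlestone, Learning quickly when irrelevant attributes abound, Machine Learning 2 (1988).
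\bibitem{M} W. Maass, On-line learning with an oblivious environment and the power of randomization, Proc. COLT (1991).
\bibitem{AK} B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008).
\bibitem{ER} P. Erd\H{o}s, A. R\'enyi, Probabilistic methods in group theory, J. Analyse Math. 14 (1965).
\bibitem{Ki} A. Yu. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026 (1995).
\bibitem{Ke} P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335 (2026).
\bibitem{ZZ} H. Zhang, C. Zhang, Z. Qi, Z. Lin, Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, arXiv:2607.16558 (2026).
\bibitem{Gr} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960).
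\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer (1988).
\end{thebibliography}
\end{document}
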